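# A Short Proof of Noise-Free Learning for Hierarchically-Structured Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Lynch and Mallmann-Trenn says that a layered Spiking Neural Network, using Oja's rule and Winner-Take-All selection, learns a concept hierarchy from any bottom-up training schedule. We give a short, self-contained proof. One contraction estimate replaces the phase-by-phase analysis of the weights, and a two-part induction on layers replaces the five-part induction on time. The proof needs fewer hypotheses, and it lowers the number of showings per concept from $O(L\log k+1/\varepsilon+b\log k)$ to $O(L\log k+\log(1/\varepsilon))$. Here $L$ is the depth, $k$ the number of children per concept, $\varepsilon$ the recognition margin, and $b$ an auxiliary parameter that is no longer needed.

The original statement needs one correction: for certain firing thresholds, all at most $1$, it is false in very wide networks. We identify these thresholds exactly and prove the statement for all the others. In the exceptional cases we prove it with $O(\log n)$ additional showings, where $n$ is the width. Alternatively, dividing the initial weights by $k$ makes the original conclusion true in every case.

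**Keywords:** Concept Hierarchies, Spiking Neural Networks, Oja's Rule, Winner-Take-All

## 1 Introduction

We consider the question of why a local learning rule can copy a hierarchy of concepts into a layered network. In the model of Lynch and Mallmann-Trenn [4], a concept is shown by firing the input neurons for its primitive parts. The most strongly excited neuron in the corresponding layer then updates its weights by Oja's rule [6]. Their Noise-Free Learning Theorem says that, if parts are shown often enough before wholes, each concept acquires a neuron that recognizes it from partial input. Apart from this restriction, showings may be interleaved arbitrarily.

The proof in [4] divides the growth of the relevant weights into two phases, and treats the decay of the other weights in a third. It handles interleaving through five invariants, proved together by induction on time for the whole network. Two observations remove most of this work.

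- *Measure errors relative to the growing weight.* The distance of a weight from its limit can shrink very slowly at first. Divided by the current value of a relevant weight, however, it shrinks by a factor of at least $5/4$ in every update. This holds for all the weights at once, so no phases are needed.
- *Finish one layer before considering the next.* Nothing in a layer depends on the layers above it. Once the layer below is known to behave correctly, a layer simply learns a family of disjoint sets, and its weights depend only on how often each set has appeared.

**In more detail:** Sections 2–4 give the model and the problem. Section 5 states our theorem and derives the bound of [4] from it. Section 6 shows that our one extra condition cannot be dropped, and gives a counterexample to the statement in [4]. The full proof of the theorem is in Appendix A and uses no outside results. We do not treat the separate results of [4] on noisy training and on the number of layers.

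**Related work:** The model and algorithm are from [4], whose arXiv version we follow for statements and numbering. We also keep three ideas from its proof: the reduction by symmetry to two monotone weight sequences, the comparison of potentials that identifies the winner, and the final inductions on levels. The sequel [5] adapts that proof to overlapping concepts, and separates learning from recognition with approximate weights. Lynch [3] argues by analogy with it for multi-neuron representations, using a different update rule. We know of no other proof of the theorem.

Tracking ratios of coordinates is the classical way to analyze the power method [2]. Our first observation applies this device to Oja's rule, and uses it also for the error in the growing coordinate. Deterministic discrete-time versions of the rule are studied in [7, 8]. Chou and Wang [1] prove convergence rates for random inputs, linearizing at two different points in different phases.

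## 2 Data Model

Fix integers $k\ge2$ and $L\ge1$ (called $\ell_{\max}$ in [4]), and a universe $D_0$ of $n$ primitive concepts.

A *concept hierarchy* $\mathcal C$ is a forest with levels $C_0,\dots,C_L$, where $C_0\subseteq D_0$. Its $k$ roots form $C_L$, and each concept of level $\ell\ge1$ has exactly $k$ children, all of level $\ell-1$. Thus $|C_\ell|=k^{L+1-\ell}$ and $n\ge k^{L+1}$. We write $leaves(c)$ for the set of level $0$ descendants of $c$, counting $c$ as its own descendant.

**Definition 2.1 (Support).** Let $B\subseteq C_0$ and $0<r\le1$. A level $0$ concept is *$r$-supported* by $B$ if it belongs to $B$. A higher concept is *$r$-supported* if at least $rk$ of its children are.

## 3 Network Model

A network $\mathcal N$ has layers $N_0,\dots,N_{L'}$ of $n$ neurons each, where $L'\ge L$. Every neuron above layer $0$ has a weighted edge from every neuron in the preceding layer. A fixed bijection $rep:D_0\to N_0$ labels the input neurons.

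Time is discrete. Suppose a non-input neuron has weight vector $w$ at time $t-1$, and let $x\in\{0,1\}^n$ indicate which neurons of the preceding layer fire at that time. Its *potential* at time $t$ is $z=w\cdot x$, and it fires at time $t$ exactly when $z\ge\tau$. If the neuron is *engaged* at time $t$, its weight vector becomes

$$w+\eta z\,(x-zw). \tag{Oja's rule}$$

Otherwise its weights stay the same. The constants $\tau$ and $\eta$ are the *threshold* and the *learning rate*.

## 4 Problem Statements

A set $B\subseteq C_0$ is *presented* at time $t$ if the input neurons firing at time $t$ are exactly $rep(B)$. During training, a concept $c$ is *shown* by presenting $leaves(c)$.

**Definition 4.1 (Robust recognition).** Suppose each concept $c$ has its own neuron $rep(c)$. The network *$(r_1,r_2)$-recognizes* $\mathcal C$ if the following hold whenever a set $B\subseteq C_0$ is presented at time $t$, with learning switched off.

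1. If $c$ is $r_2$-supported by $B$, then $rep(c)$ fires at time $t+layer(rep(c))$.
2. If $c$ is not $r_1$-supported by $B$, then $rep(c)$ does not fire at that time.

**Definition 4.2 (Learning).** A finite sequence of showings is a *$\sigma$-bottom-up schedule* if every concept is shown at least $\sigma$ times, and every child is shown at least $\sigma$ times before its parent is first shown. The network *$(r_1,r_2,\sigma)$-learns* $\mathcal C$ if it $(r_1,r_2)$-recognizes $\mathcal C$ after every such schedule.

## 5 Algorithm for Noise-Free Learning

### 5.1 The algorithm

Fix $0<r_1<r_2\le1$ and set

$$\eta=\frac1{4k},\qquad \tau=\frac{(r_1+r_2)\sqrt k}{2},\qquad \varepsilon=\frac{r_2-r_1}{r_1+r_2}.$$

All weights start at $1/K$, where $K\ge k^{L+1}$. The algorithm of [4] is the case $K=k^{L+1}$. Engagement follows Assumptions 5.2 and A.4 of [4], which we combine.

**Assumption 5.1 (Winner-Take-All).** If a concept of level $\ell\ge1$ is shown at time $t$, then one neuron of maximum potential in layer $\ell$ is engaged at time $t+\ell$, with ties broken arbitrarily. No other engagements occur.

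As in [4], $rep(c)$ is the neuron engaged by the first showing of $c$. A non-input neuron that represents no concept is *unbound*.

### 5.2 Main result

An unbound neuron in layer $1$ fires if $|B|\ge\tau K$. The following condition says that this happens only when it can do no harm.

> **Condition Q.** Every $B\subseteq C_0$ with $|B|\ge\tau K$ $r_1$-supports all concepts of level at least $2$.

Condition Q does not depend on $n$. It holds trivially if $L=1$ or $\tau K>k^{L+1}$. In particular, it holds for the algorithm of [4] whenever $\tau>1$.

**Theorem 5.2 (Noise-Free Learning Theorem).** *Assume $(r_1+r_2)k\ge2$. Let $M\ge K$ and*

$$\sigma\ \ge\ \log_{5/4}(M/\varepsilon).$$

*If Condition Q holds, or if $n\le M$, then $\mathcal N$ $(r_1,r_2,\sigma)$-learns $\mathcal C$.*

Thus, for $K=k^{L+1}$, it suffices to show each concept $\log_{5/4}(k^{L+1}/\varepsilon)$ times under Condition Q, and $\log_{5/4}(n/\varepsilon)$ times in general.

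Theorem 5.3 of [4] takes $K=k^{L+1}$ and assumes

$$b\ge2,\qquad r_1k-\lfloor r_1k\rfloor\ge\frac{\sqrt k}{k^{b-1}},\qquad \frac1{\sqrt k}+\frac1k\le\frac{r_2\sqrt k}{2}. \tag{1}$$

It asserts $(r_1,r_2,\sigma^*)$-learning for every $n$, where, after substituting $\eta=1/(4k)$,

$$\sigma^*=\frac{16}{3}(L+1)\log k+\frac{12}{\varepsilon}+\frac{b\log k}{\log(16/15)}.$$

The logarithms may be read in base $2$ or base $e$.

**Corollary 5.3.** *Under (1), $\mathcal N$ $(r_1,r_2,\sigma^*)$-learns $\mathcal C$ in each of the following cases:*

1. *$K=k^{L+1}$ and Condition Q holds;*
2. *$K=k^{L+1}$ and $n\le k^{L+1+3b}$;*
3. *$K=k^{L+2}$, with no further condition.*

*Proof.* The last inequality in (1) gives $r_2k>2$. Since $1/\ln(5/4)<4.5$ and $(16/15)^3<5/4$, the three terms of $\sigma^*$ are at least the base $5/4$ logarithms of $k^{L+1}$, $1/\varepsilon$ and $k^{3b}$, respectively. Apply Theorem 5.2 with $M=k^{L+1+3b}$. In case 3, Condition Q holds because $\tau>1/k$. ∎

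The next section shows that case 1 covers every choice of $k,L,r_1,r_2,b$ for which the assertion of [4] is true for all $n$.

## 6 A Lower Bound

Without Condition Q, the number of showings must grow with $\log n$. The proof uses the description of the trained weights in Lemmas A.1 and A.2.

**Theorem 6.1.** *Assume that $(r_1+r_2)k\ge2$ and that Condition Q fails. Let $m\ge\log_{5/4}(K/\varepsilon)$ be an integer, and suppose $n\ge k^L+\tau K(4/3)^m$. Then $\mathcal N$ does not $(r_1,r_2,\sigma)$-learn $\mathcal C$ for any $\sigma\le m$.*

*Proof.* Train level by level, showing each concept exactly $m$ times. Then present a set $B$ that violates Condition Q. Some level $2$ concept $c$ is not $r_1$-supported, since otherwise all higher concepts would be supported too.

Each of the $n-k^L$ unbound neurons in layer $1$ has potential $|B|/K\ge\tau$, so it fires. Every weight into layer $2$ is at least $(3/4)^m/K$. Hence every layer $2$ neuron has potential at least $\tau$, and $rep(c)$ fires when it must not. ∎

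Since $\sigma^*$ does not depend on $n$, taking $m=\lceil\sigma^*\rceil$ refutes the assertion of [4] for large $n$ whenever Condition Q fails.

**Example.** Let $k=16$, $L=L'=2$, $K=16^3$, $r_1=3/32$, $r_2=1/4$ and $b=2$. Then (1) holds and $\tau=11/16$. For a root $c$, the set $B=C_0\setminus leaves(c)$ has $|B|/K=15/16$. So for large $n$, $rep(c)$ fires although no leaf of $c$ is present.

No other neuron could represent $c$ either. All of layer $2$ and all unbound neurons of layer $1$ fire on $B$. The representative of a concept $c'$ of level $0$ or $1$ fires on $leaves(c')$, which does not $r_1$-support $c$. The remaining input neurons never fire.

The gap in [4] lies in the use of its Lemma A.5, which says that unbound neurons do not fire. This is true in training, when at most $k^L$ inputs fire together. It is then applied to recognition, when $k^{L+1}$ inputs may do so.

## 7 Conclusions and Future Work

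Noise-free learning rests on one contraction estimate and on the fact that disjoint patterns select different winners. Together these determine every weight at every time from the numbers of showings. They also show exactly when the training time can be independent of the width.

For noisy training, the relevant weights of a neuron no longer remain equal. It would be interesting to know whether a ratio like ours contracts in expectation there, and so gives a comparably short analysis.

## A Analysis of Noise-Free Learning

Throughout, we assume $(r_1+r_2)k\ge2$. The definitions then give

$$r_1\sqrt k=(1-\varepsilon)\tau,\qquad r_2\sqrt k=(1+\varepsilon)\tau,\qquad \frac{k^L}{K}<\frac1{\sqrt k}\le\tau. \tag{2}$$

### A.1 Weight Change for Individual Neurons

Let $F$ be a set of $k$ neurons in one layer. Write $W(F,m)$ for the weight vector obtained from the initial one by $m$ Oja updates, in each of which exactly $F$ fires. By symmetry, it has one value $a_m$ on $F$ and another value $q_m$ elsewhere. These values do not depend on $F$, and $a_0=q_0=1/K$.

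**Lemma A.1.**

1. *If $m\ge1$, then $(3/4)^m/K<q_m<1/K<a_m<1/\sqrt k$.*
2. *If $M\ge K$ and $m\ge\log_{5/4}(M/\varepsilon)$, then $r_1k\,a_m+Mq_m<\tau\le r_2k\,a_m$.*

*Proof.* Put $s=\sqrt k\,a_m$ and $q=q_m$, and let primes denote the values after one more update. The potential is $z=\sqrt k\,s$, so Oja's rule reads

$$s'=s\Big(1+\frac{1-s^2}{4}\Big),\qquad q'=q\Big(1-\frac{s^2}{4}\Big).$$

The first equation is equivalent to

$$1-s'=(1-s)\Big(1-\frac{s^2}{4}-\frac s4\Big).$$

Initially $0<s<1$ and $q>0$. Whenever this holds, the equations give $s<s'<1$ and $\frac34q<q'<q$. Part 1 follows.

Each update multiplies both $1-s$ and $q$ by at most $1-s^2/4$. It multiplies $s$ by $(5-s^2)/4\ge\frac54(1-s^2/4)$. Therefore **each update multiplies both $(1-s)/s$ and $q/s$ by at most $4/5$.**

Initially $(1-s)/s<K\le M$ and $q/s=1/\sqrt k\le\tau$. So once $(4/5)^m\le\varepsilon/M$, we have

$$\frac{1-s}{s}\le\varepsilon\qquad\text{and}\qquad q<\frac qs\le\frac{\varepsilon\tau}{M}.$$

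By (2), the first bound gives $r_2k\,a_m=(1+\varepsilon)\tau s\ge\tau$. The second gives $r_1k\,a_m+Mq_m<(1-\varepsilon)\tau+\varepsilon\tau=\tau$. ∎

### A.2 Main Invariants

Call the transition from time $t+\ell-1$ to time $t+\ell$ *step $t$* of layer $\ell$. Step $t$ of layer $0$ is the presentation at time $t$. With this convention, the input to a layer in step $t$ is the set of neurons that fire in step $t$ of the layer below. Write $F_c=rep(children(c))$.

**Lemma A.2.** *Consider a $\sigma$-bottom-up schedule with $\sigma\ge\log_{5/4}(K/\varepsilon)$. For each $\ell\le L$, the map $rep:C_\ell\to N_\ell$ is injective, and the following hold for every $t$.*

1. *If $\ell\ge1$ and $c\in C_\ell$, then $rep(c)$ begins step $t$ with weights $W(F_c,m)$, where $m$ counts the showings of $c$ before time $t$. All other neurons of layer $\ell$ have their initial weights.*
2. *If a concept $d$ of level greater than $\ell$ is shown at time $t$, then the layer $\ell$ neurons that fire in step $t$ are exactly the representatives of the level $\ell$ descendants of $d$.*

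*Proof.* We use induction on $\ell$. The case $\ell=0$ holds by definition. Let $\ell\ge1$. By injectivity for $\ell-1$, the sets $F_c$ for $c\in C_\ell$ are disjoint and have size $k$.

*Injectivity and Part 1.* The weights of layer $\ell$ change only in steps where some $c\in C_\ell$ is shown. In such a step the input is exactly $F_c$, by Part 2 for $\ell-1$. Take these steps in order, and suppose that so far each concept has always engaged a single neuron of its own. By Lemma A.1(1), the potentials in the current step are

- $ka_m>k/K$ at $rep(c)$, if $c$ has already been shown $m\ge1$ times;
- $k/K$ at every neuron not yet engaged;
- $kq_{m'}<k/K$ at $rep(c')$, if $c'\ne c$ has been shown $m'\ge1$ times.

If $c$ has been shown before, $rep(c)$ therefore wins. If not, fewer than $|C_\ell|\le n$ neurons have been engaged, so a new neuron wins and becomes $rep(c)$. In both cases the supposition is preserved, and $rep(c)$ receives one more update with input $F_c$.

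*Part 2.* By Part 2 for $\ell-1$, the input is the union of the sets $F_c$ over the level $\ell$ descendants $c$ of $d$. It contains at most $k^L$ neurons. Each such $c$ has already been shown $m\ge\sigma$ times, so $rep(c)$ has potential at least $ka_m\ge\tau$, by Lemma A.1(2) with $M=K$. Every other neuron of the layer has weight at most $1/K$ on each firing input. Its potential is thus at most $k^L/K<\tau$. ∎

### A.3 Proof of Theorem 5.2

By Lemma A.2, after training each $rep(c)$ above layer $0$ has weights $W(F_c,m)$ for some $m\ge\sigma$, and unbound neurons have their initial weights. Present $B\subseteq C_0$ at time $t$. Below, "fires" always refers to step $t$.

*Claim: If some concept of level greater than $\ell$ is not $r_1$-supported, then at most $M$ neurons of layer $\ell$ fire.*

This is clear if $n\le M$. It also holds for $\ell=0$, since $|B|\le k^{L+1}\le M$. In the remaining case Condition Q holds and a concept of level at least $2$ is not $r_1$-supported, so $|B|<\tau K$. Then no unbound neuron of layer $1$ fires, so at most $k^L$ neurons fire there. Since $k^L/K<\tau$, the same follows for each higher layer in turn. As $k^L\le M$, the Claim is proved.

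We now check Definition 4.1 by induction on the level $\ell$ of $c$. Level $0$ is immediate, so let $\ell\ge1$.

*Neurons that must fire.* If $c$ is $r_2$-supported, then by induction at least $r_2k$ neurons of $F_c$ fire. By Lemma A.1(2), $rep(c)$ has potential at least $r_2k\,a_m\ge\tau$, so it fires.

*Neurons that must not fire.* If $c$ is not $r_1$-supported, then by induction fewer than $r_1k$ neurons of $F_c$ fire. By the Claim, at most $M$ neurons fire in layer $\ell-1$. By Lemma A.1(2), $rep(c)$ has potential at most $r_1k\,a_m+Mq_m<\tau$, so it does not fire. ∎
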